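# Independent sets and colourings in random graphs with small conditional edge probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binomial random graph with large average degree $d=o(n)$ has stability number about $2n\log d/d$. We prove that dependence between edges cannot lower this value to first order, provided that no edge is likely at the time it is decided. Call a random graph $\xi$-sequential if it is generated by testing pairs of vertices under an arbitrary adaptive rule, with the conditional success probabilities of the tests on each pair summing to at most $\xi$. For every $\epsilon>0$, if $\xi\le\xi_0(\epsilon)$ and $d\ge d_0(\epsilon)$, then the probability that such a graph has average degree at most $d$ and no independent set of size $(2-\epsilon)n\log d/d$ is at most $\xi^{c(\epsilon)nd/\log^2 d}$. If $d\ge\log^2 n$ and $\xi\le(\log d)^{-C(\epsilon)}$, then w.h.p. the graph has maximum degree above $d$ or chromatic number at most $(1+\epsilon)d/(2\log d)$. Both leading constants are best possible. The results apply to recursive Markov random graphs, exponential random graphs and constrained greedy processes whenever their conditional edge probabilities are this small.

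**Keywords.** Independent sets, chromatic number, dependent edges, Markov random graphs, planted model

## 1 Introduction

The stability number $\alpha(G)$ of a graph $G$ is the largest number of pairwise non-adjacent vertices. If $G$ has $n$ vertices and average degree $d$, Turán's theorem gives $\alpha(G)\ge n/(d+1)$. The binomial random graph $G_{n,p}$ does much better. When $d=np\to\infty$ and $p\to0$, Frieze [8], Bollobás [5] and Łuczak [14] showed that w.h.p.

$$\alpha(G_{n,p})=(2+o(1))\frac{n\log d}{d},\qquad \chi(G_{n,p})=(1+o(1))\frac{d}{2\log d}. \tag{1}$$

Sharp constants are also known in some other explicit models, such as random regular graphs [9] and stochastic block models [12].

Much less is known under general forms of dependence. Gupte and Zhu [10] asked how dependence affects independent sets. They introduced the recursive Markov random graph $G^r_{n,p}$, in which each new vertex chooses its edges by a Markov chain, and bounded its stability number through Turán's theorem. They also noted a lack of theoretical bounds for exponential random graphs, a family that contains the Markov graphs of Frank and Strauss [7].

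Other general results lose at least a constant factor against (1). This is the case for $k$-wise independent edges [2] and for edges that each depend on few others [6]. Shearer's bound for triangle-free graphs [18] is half of the value in (1). Comparison with a binomial graph through a bound on conditional probabilities, as in [17], takes no account of the actual density.

We recover the constants in (1) for the following class.

**Definition 1.** Let $0<\xi<1$. A random graph $G$ on a finite set $V$ is *$\xi$-sequential* if it can be generated from the empty graph in a bounded number of steps as follows. At step $t$, a pair $e_t$ and a number $p_t\ge0$ are chosen, depending in any way on the past and on auxiliary randomness. The pair is then *tested*: with conditional probability $p_t$ it is made an edge. We require that always

$$\sum_{t:\,e_t=e}p_t\le\xi\qquad\text{for every pair } e .$$

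No symmetry or Markov property is assumed. The parameter $\xi$ may be a constant while the edge density is of order $1/n$. Here are three examples.

1. The graph $G^r_{n,p}$ is $p$-sequential. So is any graph in which each new vertex chooses its edges by a Markov chain whose initial and transition probabilities into the state "edge" are at most $p$.
2. Let $\mathbb P(G=H)\propto e^{\Theta(H)}$, where $\Theta(H+e)\le\Theta(H)+\log\xi$ for every graph $H$ and non-edge $e$. Each edge has probability at most $\xi$ given all other pairs, and hence given any subset of them. So $G$ is $\xi$-sequential. This covers exponential random graphs whose change statistics are at most $\log\xi$.
3. Let an algorithm query distinct pairs of $G_{n,\xi}$ adaptively and keep the edges that it finds. Its output is $\xi$-sequential. One instance is the greedy triangle-free process run on the edges of $G_{n,\xi}$.

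**Outline.** Section 2 gives the results, some consequences and the ideas of the proof. Section 3 reduces the model to decision trees. Section 4 states two technical lemmas, which are proved in Section 8. The main argument is in Section 5. It is applied to the stability number in Section 6 and to the chromatic number in Section 7.

**Notation.** Logarithms are natural, $n=|V|$ and $y_+=\max\{y,0\}$. The average and maximum degrees are $d(G)$ and $\Delta(G)$. For a matrix $R$ we put $R(A,B)=\sum_{u\in A,v\in B}R_{uv}$ and $R(u,B)=R(\{u\},B)$. A *$q$-random* subset contains each element independently with probability $q$. An event holds w.h.p. if its probability tends to 1 as $n\to\infty$.

## 2 Summary of Results

Our main result improves Turán's bound by a factor of nearly $2\log d$ when $\xi$ is small.

**Theorem 1.** For every $\epsilon>0$ there are $\xi_0,d_0,c>0$ such that, for all $\xi\le\xi_0$ and $d\ge d_0$, every $\xi$-sequential graph $G$ satisfies

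$$\mathbb P\left(d(G)\le d\ \text{ and }\ \alpha(G)<(2-\epsilon)\frac{n\log d}{d}\right)\le \xi^{\,cnd/\log^2 d}.$$

Under stronger assumptions we obtain the corresponding bound on the chromatic number.

**Theorem 2.** For every $\epsilon>0$ there is $C$ with the following property. If $d\ge\log^2n$, $\xi\le(\log d)^{-C}$ and $G$ is $\xi$-sequential, then

$$\mathbb P\left(\Delta(G)\le d\ \text{ and }\ \chi(G)>(1+\epsilon)\frac{d}{2\log d}\right)\longrightarrow0\qquad(n\to\infty).$$

By (1), neither leading constant can be improved over the whole class. The dependence of $\xi_0$ on $\epsilon$ is necessary, since for fixed $\xi$ we have $\alpha(G_{n,\xi})\sim2\log n/\log\frac1{1-\xi}$. Theorem 2 also needs some lower bound on $d$ in terms of $n$, because sufficiently many disjoint copies of $G_{d+1,\xi}$ will contain $K_{d+1}$.

Both theorems follow from the existence of many evenly distributed independent sets. Call a random set $I\subseteq V$ *$(\sigma,\kappa)$-spread* if

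$$\mathbb P(v\in I)\le\sigma\quad\text{and}\quad\mathbb P(u,v\in I)\le\kappa\qquad\text{for all } v \text{ and all } u\ne v .$$

Let $\Psi_{\sigma,\kappa}(H)$ be the largest expected size of a $(\sigma,\kappa)$-spread random independent set of the graph $H$. It is at most $\min\{\alpha(H),\sigma n\}$.

**Theorem 3.** For every $\epsilon\in(0,\frac12]$ there are $\eta_0,d_0>0$ with the following property. Let $d\ge d_0$, $e^{-\sqrt{\log d}}\le\eta\le\eta_0$ and $\xi\le\eta^{20}$, and put

$$\sigma=\frac{2(1-\epsilon)\log d}{d},\qquad\kappa=\eta^{-5}\sigma^2\log d .$$

Then every $\xi$-sequential graph $G$ on $n\ge1$ vertices satisfies

$$\mathbb P\big(\Delta(G)\le d\ \text{ and }\ \Psi_{\sigma,\kappa}(G)<(1-\eta)\sigma n\big)\le\xi^{\,\eta^7nd/\log^2d}.$$

### 2.1 Some Consequences

Hefty, Horn, King and Pfender [11] constructed triangle-free graphs with $\alpha\le(1+o(1))\sqrt{n\log n}$, which gives $R(3,k)\ge(\frac12-o(1))k^2/\log k$. No sequential construction with $\xi=o(1)$ can improve this constant with probability bounded away from zero.

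**Corollary 4.** Fix $\epsilon>0$, and let $G$ be $\xi$-sequential with $\xi=o(1)$. Then w.h.p. $G$ contains a triangle or $\alpha(G)\ge(1-\epsilon)\sqrt{n\log n}$.

*Proof.* Put $d=\sqrt{n\log n}$. If $G$ is triangle-free and $d(G)>d$, then some neighbourhood is an independent set larger than $d$. If $d(G)\le d$, apply Theorem 1. ∎

The probability bound in Theorem 1 also counts graphs, with an exponent that is correct up to a factor $O(\log d)$.

**Corollary 5.** Fix $\epsilon\in(0,1)$. Suppose that $d=2m/n$ is sufficiently large and $p=m/\binom n2$ is sufficiently small. Among the graphs on $V$ with $m$ edges, the proportion with $\alpha<(2-\epsilon)n\log d/d$ lies between $p^{2nd/\log d}$ and $p^{c'nd/\log^2d}$, where $c'=c'(\epsilon)>0$.

*Proof.* The graph $G_{n,p}$ is $p$-sequential and has exactly $m$ edges with probability at least $n^{-2}$. Theorem 1 gives the upper bound with $c'=c/2$.

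For the lower bound, fix a partition of $V$ into $\lfloor n\log d/d\rfloor$ cliques of nearly equal size. It has $s\le nd/\log d\le m/2$ edges. The proportion of graphs containing it is at least $(p/2)^s\ge p^{2s}$. ∎

### 2.2 Discussion

Frieze's proof of (1) has two stages. A second moment calculation finds a large independent set with a probability that is not too small, and a concentration inequality raises this probability. We keep this plan, but adaptivity obstructs both stages.

For the first stage we plant a set $S$ by suppressing tests inside it. The use of planted models to study random graphs is familiar from [1]. Here the rule may learn about $S$ from the outcomes and direct its tests there. We therefore stop protecting a vertex once too much probability has been suppressed at it, which keeps the second moment small under every rule.

We must then show that few vertices lose their protection. The same second moment bound shows that a small sample of $S$ is nearly independent of the whole history, so the rule cannot have aimed at $S$. Revealing a small sample is an idea from inference [16], and the passage from entropy to Lipschitz functions is due to Marton [15].

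For the second stage, $\alpha(G)$ need not be concentrated at all. We use instead the fact that the first stage holds for *every* rule. If one rule fails with appreciable probability, then a modified rule with a larger $\xi$ contradicts the first stage.

Using independent sets that cover no pair too often goes back to Bollobás [5]. Related devices give lower-tail and resilience estimates for independent edges in [3, 13, 19].

Our arguments prove existence and give no efficient algorithm. They leave two quantitative questions.

**Question 1.** Does Theorem 2 hold under the assumption $\xi\le\xi_0(\epsilon)$?

**Question 2.** Can $\log^2d$ be replaced by $\log d$ in Theorem 1?

## 3 Preliminaries on Sequential Graphs

**Lemma 6.** Let $G$ be $\xi$-sequential. Then $G[U]$ is $\xi$-sequential for every fixed $U\subseteq V$. Also, for every $d\ge0$ there is a $\xi$-sequential graph $G'$ with $\Delta(G')\le d$ always, and with $G'=G$ whenever $\Delta(G)\le d$.

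*Proof.* We may decide before any test to ignore it, treating its outcome as auxiliary randomness. The remaining tests generate a $\xi$-sequential graph. For $G[U]$, ignore the pairs not contained in $U$. For $G'$, ignore a test if one of its ends already has degree $\lfloor d\rfloor$ in $G'$. ∎

A *$\xi$-tree* is a finite rooted binary tree with the following data. Each node $x$ carries a graph $G_x$, which is empty at the root. Each internal node has a pair $e_x\notin G_x$, a number $p_x>0$, and children $x0,x1$ with

$$G_{x0}=G_x,\qquad G_{x1}=G_x+e_x .$$

Along every path from the root, the numbers $p_x$ belonging to any one pair sum to at most $\xi$. Walking down the tree, and choosing $x1$ with probability $p_x$, generates a $\xi$-sequential graph.

**Lemma 7.** The law of a $\xi$-sequential graph with $\Delta\le d$ is a mixture of laws generated by $\xi$-trees in which every graph has $\Delta\le d$.

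*Proof.* Generate each choice $(e_t,p_t)$ from the earlier choices and outcomes by using a fresh uniform random variable. Condition on all these variables. Omit the tests of existing edges and the tests with $p_t=0$. This gives a $\xi$-tree. Every leaf has positive probability, so the degree bound holds at every leaf of almost every such tree. ∎

## 4 Technical Lemmas

The first lemma takes the place of a concentration inequality.

**Lemma 8.** Let $0<2\xi<\xi_*<1$ and $0<\kappa\le1$. Let $\Psi$ be a real function of graphs on $V$ such that

$$0\le\Psi(H)-\Psi(H+e)\le\kappa\qquad\text{for all }H\text{ and }e. \tag{2}$$

Suppose that $\mathbb E\,e^{\Psi(G')}\ge e^h$ for every $\xi_*$-sequential graph $G'$ on $V$ with $\Delta(G')\le d$. Then every $\xi$-sequential graph $G$ on $V$ satisfies

$$\mathbb P\big(\Delta(G)\le d\ \text{ and }\ \Psi(G)\le h-y\big)\le(2\xi/\xi_*)^{y/\kappa}\qquad(y\ge0).$$

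The function $\Psi_{\sigma,\kappa}$ satisfies (2). Indeed, when $e$ is added, we can delete one end of $e$ from the random independent set whenever it contains both.

We also need two standard estimates. Write $\mathrm{KL}$ for relative entropy.

**Lemma 9.**

(a) For probability measures $\pi,\nu$ on a finite set and any real function $f$,
$$\mathbb E_\pi f\le\mathrm{KL}(\pi\|\nu)+\log\mathbb E_\nu e^f.$$

(b) Let $\phi:2^V\to\mathbb R$ be 1-Lipschitz, meaning that adding a vertex changes it by at most 1. If $B$ is $q$-random and $0\le\lambda\le1$, then
$$\log\mathbb E\,e^{\lambda\phi(B)}\le\lambda\,\mathbb E\phi(B)+\lambda^2qn .$$

## 5 Planting an Independent Set

Take $\epsilon,d,\eta,\sigma,\kappa$ as in Theorem 3, and write $\Psi=\Psi_{\sigma,\kappa}$. Put

$$L=\log d,\qquad k=\sigma n,\qquad\delta=\frac{\epsilon}{10},\qquad b=(1+3\delta)\sigma d,$$

$$\tau=\eta^2,\qquad\theta=\frac{\tau^2}{L},\qquad\xi_*=\frac{\tau^4}{2}.$$

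We take $\eta_0$ small and $d_0$ large in terms of $\epsilon$. Note that $1/\theta=d^{o(1)}$ uniformly in $\eta$, and that $b+1\le\min\{3L,2\sigma d\}$.

**Proposition 10.** Every $\xi_*$-sequential graph $G$ with $\Delta(G)\le d$ satisfies
$$\log\mathbb E\,e^{\Psi(G)}\ge(1-\eta/2)k .$$

By Lemma 7 we may assume that $G$ is generated by a $\xi_*$-tree. Let $\omega$ be the path followed, and let $\mathbb P_0$ be its law. Along $\omega$, step $t$ tests $e_t$ with probability $p_t$ and has outcome $X_t\in\{0,1\}$. Define

$$P_{uv}=\sum_{t:\,e_t=uv}p_t .$$

This symmetric matrix is a function of $\omega$. It has zero diagonal and entries at most $\xi_*$.

### 5.1 The planted law

Fix $S\subseteq V$ and follow a path $\omega$. At the start, all vertices of $S$ are *protected* and have load zero. A step is *blocked for $S$* if both ends of $e_t$ are currently protected. A blocked step adds $p_t$ to the load of both ends. A vertex permanently loses protection when its load exceeds $b$. Whether a step is blocked is determined by $S$ and the earlier outcomes.

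Let $R_{uv}$ be the sum of $p_t$ over the blocked steps with $e_t=uv$. Then $R$ is supported on $S\times S$, and

$$0\le R_{uv}\le P_{uv}\le\xi_*,\qquad R(u,V)\le b+1. \tag{3}$$

The vertices that lose protection form the set $S_{\rm out}=\{u\in S:R(u,S)>b\}$.

Let $\mathbb P_S$ be the law of the path when every blocked test is forced to fail and all other tests are unchanged. Its density with respect to $\mathbb P_0$ is

$$W_S(\omega)=\prod_{t\text{ blocked for }S}\frac{1-X_t}{1-p_t}.$$

Under $\mathbb P_S$, the set $S\setminus S_{\rm out}$ is independent in $G$.

For the rest of Section 5, $\mathbb P$ and $\mathbb E$ refer to the following experiment. Choose a $\sigma$-random set $S$, then $\omega$ with law $\mathbb P_S$, and then a $\theta$-random subset $T$ of $S$. Let $T'$ be a $\theta\sigma$-random subset of $V$, independent of all of these. Thus $T$ and $T'$ have the same law, which we call $\nu$.

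### 5.2 A second moment bound

Given $T$, let $S'$ have the conditional law of $S$, independently of $(S,\omega)$. The density of $(T,\omega)$ with respect to $\nu\times\mathbb P_0$ is

$$Z=Z(T,\omega)=\mathbb E[\,W_{S'}(\omega)\mid T,\omega\,].$$

For $A\subseteq S$ define

$$\Lambda(A)=R(A,A)+2\sum_{u\in S}\big(R(u,A)-\delta L\big)_+ .$$

The matrix $R$ always refers to $S$.

**Lemma 11.** $\mathbb E\big[Ze^{-\Lambda(T)}\big]\le\exp(d^{-\delta}k)$.

*Proof.* Let $\Gamma$ be the sum of $-\log(1-p_t)$ over the steps blocked for both $S$ and $S'$. Fix $S$ and $S'$, and view $W_{S'}e^{-\Gamma}$ as a product over steps, under $\mathbb P_S$.

A step blocked for $S'$ alone contributes $(1-X_t)/(1-p_t)$, which has conditional mean 1. A step blocked for both contributes $1-X_t=1$. All other steps contribute 1. Hence

$$\mathbb E\big[W_{S'}e^{-\Gamma}\mid S,S',T\big]=1. \tag{4}$$

Put $Y=(S\cap S')\setminus T$. A step blocked for both sets tests a pair inside $T\cup Y$. Since $-\log(1-p_t)\le(1+\delta)p_t$, we get from (3)

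$$\Gamma\le\frac{1+\delta}{2}\Big(R(T,T)+2R(Y,T)+R(Y,Y)\Big)\le\Lambda(T)+\beta|Y|,$$

where

$$\beta=\frac{1+\delta}{2}(b+1)+2\delta L\le(1-2\delta)L .$$

The last inequality uses $\sigma d=2(1-10\delta)L$.

Vertices belong to $Y$ independently, each with probability at most $\sigma^2$. Therefore (4) gives

$$\mathbb E\big[Ze^{-\Lambda(T)}\big]=\mathbb E\big[W_{S'}e^{-\Lambda(T)}\big]\le\mathbb E\,e^{\beta|Y|}\le\exp(n\sigma^2e^\beta).$$

Finally, $\sigma e^\beta\le2Ld^{-2\delta}\le d^{-\delta}$. ∎

### 5.3 Samples of the planted set

We need samples that keep certain pairs together. Let $M$ be a set of disjoint pairs in $S$, determined by $(S,\omega)$. An *$M$-sample* is formed by keeping each pair of $M$, and each vertex of $S$ not covered by $M$, independently with probability $\theta$. The set $T$ is an $M$-sample for $M=\emptyset$.

**Lemma 12.** Let $A$ be an $M$-sample. Then

$$\mathbb E\Lambda(A)+d^{-\delta}k\le4\tau^2\theta k. \tag{5}$$

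Moreover, for every function $\phi:2^V\to\mathbb R$ determined by $\omega$,

$$\mathbb E\phi(A)\le\mathbb E\log\mathbb E\big[e^{\phi(T')}\mid\omega\big]+2\theta\log(e/\theta)\,\mathbb E|M|+4\tau^2\theta k. \tag{6}$$

If $\phi$ is always 1-Lipschitz, then

$$\mathbb E\phi(T)\le\mathbb E\phi(T')+5\tau\theta k. \tag{7}$$

*Proof.* Condition on $(S,\omega)$. By (3), the mean of $R(A,A)$ is at most $(3L\theta^2+\theta\xi_*)|S|$. Each $R(u,A)$ is a sum of independent variables in $[0,1]$, with total mean at most $3L\theta\le1$. Thus $e^{R(u,A)}$ has mean at most $e^2$. Since $y_+\le e^y$, the mean of $(R(u,A)-\delta L)_+$ is at most $e^2d^{-\delta}$. Averaging gives

$$\mathbb E\Lambda(A)\le\big(3\tau^2\theta+\theta\xi_*+2e^2d^{-\delta}\big)k,$$

which implies (5).

For (6), subtract a function of $\omega$ from $\phi$ so that $\mathbb E[e^{\phi(T')}\mid\omega]=1$. Since $Z$ is the density of $(T,\omega)$ with respect to $\nu\times\mathbb P_0$, we then have $\mathbb E[e^{\phi(T)}/Z]\le1$. By Cauchy–Schwarz and Lemma 11,

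$$\mathbb E\exp\Big(\tfrac12\big(\phi(T)-\Lambda(T)\big)\Big)\le\exp\big(\tfrac12d^{-\delta}k\big).$$

The relative entropy of the law of $(S,\omega,A)$ with respect to that of $(S,\omega,T)$ is

$$\Big(\theta\log\frac1\theta+(1-\theta)\log\frac1{1-\theta}\Big)\mathbb E|M|\le\theta\log(e/\theta)\,\mathbb E|M| .$$

Applying Lemma 9(a) to $\frac12(\phi-\Lambda)$ and using (5) proves (6).

For (7), apply (6) to $\tau\phi$ with $M=\emptyset$, and use Lemma 9(b) with $q=\theta\sigma$ and $\lambda=\tau$. ∎

### 5.4 Few vertices lose protection

**Lemma 13.** $\mathbb E|S_{\rm out}|\le20\tau k/\delta$.

*Proof.* Put $\mu=\theta\sigma d$, so that $\mu\ge\tau^2$. For $B\subseteq V$, let $\phi(B)$ be the least size of a set $J\subseteq B$ such that

$$P(u,B\setminus J)\le(1+2\delta)\mu\qquad\text{for all }u\in B\setminus J .$$

This function is 1-Lipschitz and is determined by $\omega$.

We first bound $\mathbb E\phi(T')$. Under $\mathbb P_S$, the quantity $\deg_G(u)-P(u,V)+R(u,V)$ is the final value of a martingale started at zero. Its variance is at most the expected degree of $u$, and hence at most $d$. Since $\deg_G(u)\le d$ and $R(u,V)\le\delta d/2$, Chebyshev's inequality gives

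$$\mathbb P\big(P(u,V)>(1+\delta)d\big)\le\frac{4}{\delta^2d}\le\frac\tau2 .$$

Given $\omega$ with $P(u,V)\le(1+\delta)d$, the variable $P(u,T')$ has mean at most $(1+\delta)\mu$ and variance at most $2\xi_*\mu$. It exceeds $(1+2\delta)\mu$ with probability at most $2\xi_*/(\delta^2\mu)\le\tau/2$. It is also independent of the event $u\in T'$. Removing all vertices of $T'$ that exceed the threshold shows that $\mathbb E\phi(T')\le\tau\theta k$. By (7),

$$\mathbb E\phi(T)\le6\tau\theta k. \tag{8}$$

Next we relate $\phi(T)$ to $S_{\rm out}$. Put

$$z_u=|R(u,T)-\theta R(u,S)|,\qquad z=\sum_{u\in T}z_u .$$

Given $(S,\omega)$, the variable $R(u,T)$ is independent of the event $u\in T$ and has variance at most $2\xi_*\mu\le\tau^2\mu^2$. Hence

$$\mathbb Ez\le\tau\mu\theta k. \tag{9}$$

Let $J\subseteq T$ attain $\phi(T)$. A vertex $u\in(S_{\rm out}\cap T)\setminus J$ satisfies

$$\theta R(u,S)>(1+3\delta)\mu\qquad\text{and}\qquad R(u,T\setminus J)\le(1+2\delta)\mu .$$

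So $\delta\mu\le z_u+R(u,J)$. By symmetry and (3), we also have $R(T,J)=\sum_{v\in J}R(v,T)\le2\mu|J|+z$. Summing over $u$ gives

$$\delta\mu\big(|S_{\rm out}\cap T|-|J|\big)\le2z+2\mu|J| .$$

Taking expectations and using (8) and (9), we obtain

$$\theta\,\mathbb E|S_{\rm out}|\le\frac3\delta\cdot6\tau\theta k+\frac2\delta\,\tau\theta k=\frac{20\tau\theta k}{\delta}.\qquad∎$$

### 5.5 Making the planted set spread

*Proof of Proposition 10.* Given $\omega$, the conditional law of $S\setminus S_{\rm out}$ is a distribution on independent sets of $G$. We prune it so that it becomes $(\sigma,\kappa)$-spread.

*Vertices.* Let $x_v=\mathbb P(v\in S\mid\omega)$. Applying (7) to $\phi(B)=|\{v\in B:x_v>\sigma\}|$ gives

$$\mathbb E\sum_v(x_v-\sigma)_+\le5\tau k. \tag{10}$$

*Pairs.* Fix $\omega$, start with $F=M=\emptyset$, and go through all pairs $uv$ in a fixed order. Let $V(M)$ denote the set of vertices covered by the current $M$. If

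$$\mathbb P\big(u,v\in S\setminus V(M)\mid\omega\big)>\kappa,$$

add $uv$ to $F$, and also add it to $M$ on the event that $u,v\in S\setminus V(M)$.

At the end, $F$ is determined by $\omega$, and $M\subseteq F$ is a set of disjoint pairs in $S$ determined by $(S,\omega)$. Given $\omega$, every pair lies in $S\setminus V(M)$ with probability at most $\kappa$. The construction also gives

$$\kappa|F|\le\mathbb E\big[\,|M|\mid\omega\big].$$

Put $\lambda=2\log(e/\theta)+2$. Let $\phi(B)$ be $\lambda$ times the largest number of disjoint pairs of $F$ inside $B$. Summing over all sets of disjoint pairs of $F$ shows that

$$\log\mathbb E\big[e^{\phi(T')}\mid\omega\big]\le e^\lambda\theta^2\sigma^2|F|=e^4\sigma^2|F|\le\theta\,\mathbb E\big[\,|M|\mid\omega\big].$$

Here we used $\sigma^2/\kappa=\eta\theta$ and $\eta\le e^{-4}$. An $M$-sample $A$ has $\mathbb E\phi(A)\ge\lambda\theta\,\mathbb E|M|$. Substituting both estimates into (6) yields

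$$\mathbb E|M|\le4\tau^2k. \tag{11}$$

*Conclusion.* Form $I$ from $S\setminus(S_{\rm out}\cup V(M))$ by keeping each $v$ with probability $\min\{1,\sigma/x_v\}$. Given $\omega$, this is a $(\sigma,\kappa)$-spread independent set of $G$. Lemma 13, (10) and (11) give

$$\mathbb E\Psi(G)\ge\mathbb E|I|\ge\big(1-20\tau/\delta-5\tau-8\tau^2\big)k .$$

This expectation is under the planted law. By Jensen's inequality, Lemma 11 and (5), the relative entropy of $(T,\omega)$ with respect to $\nu\times\mathbb P_0$ is

$$\mathbb E\log Z\le\mathbb E\Lambda(T)+d^{-\delta}k\le4\tau^2\theta k .$$

Lemma 9(a) now gives $\log\mathbb E_0\,e^{\Psi(G)}\ge\mathbb E\Psi(G)-4\tau^2\theta k$, where $\mathbb E_0$ is expectation under $\mathbb P_0$. Since $\tau=\eta^2$ and $\eta_0$ is small, this is at least $(1-\eta/2)k$. ∎

## 6 The Stability Number

*Proof of Theorem 3.* For large $d$ we have $\kappa\le1$. By Proposition 10 we may apply Lemma 8 with $h=(1-\eta/2)k$ and $y=\eta k/2$. The assumption $\xi\le\eta^{20}$ gives $2\xi/\xi_*=4\xi/\eta^8\le\xi^{1/2}$. So the probability in question is at most $\xi^{\eta k/(4\kappa)}$, and

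$$\frac{\eta k}{4\kappa}=\frac{\eta^6n}{4\sigma L}\ge\frac{\eta^7nd}{L^2}.\qquad∎$$

*Proof of Theorem 1.* We may assume $\epsilon\le1$. Put $\gamma=\epsilon/8$, and let $D_U=(1+\gamma)d|U|/n$ for $U\subseteq V$.

Suppose that $d(G)\le d$. Start with $U=V$ and repeatedly delete a vertex whose degree in $G[U]$ exceeds $D_U$. If $u$ vertices remain at the end, counting the deleted edges gives

$$(1+\gamma)\frac{d}{2n}(n^2-u^2)\le\frac{dn}2 .$$

Hence $u^2\ge\gamma n^2/(1+\gamma)$. So there is a set $U$ with $|U|\ge\gamma n$ and $\Delta(G[U])\le D_U$.

For each fixed $U$ with $|U|\ge\gamma n$, apply Theorem 3 to $G[U]$, as Lemma 6 allows. Use $\gamma$ in place of $\epsilon$, the degree bound $D_U\in[\gamma d,2d]$, and the constant $\eta=\min\{\gamma,\eta_0(\gamma)\}$. The total failure probability is at most $2^n\xi^{c_1nd/\log^2d}$ for some $c_1=c_1(\epsilon)>0$. For large $d$ this is at most $\xi^{c_1nd/(2\log^2d)}$.

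Outside the failure event, $d(G)\le d$ implies

$$\alpha(G)\ge2(1-\gamma)^2\,\frac{|U|\log D_U}{D_U}\ge2(1-\gamma)^3\,\frac{n\log(\gamma d)}{d}\ge(2-\epsilon)\frac{n\log d}{d}.\qquad∎$$

## 7 The Chromatic Number

We now prove Theorem 2. Fix a small $\gamma>0$ in terms of $\epsilon$, and put

$$L=\log d,\qquad j=\lceil1/\gamma\rceil,\qquad\eta=L^{-2j-1},\qquad C=20(2j+1).$$

Then $\xi\le\eta^{20}$. For each integer $D\in[d/L^2,2d]$ let

$$\sigma_D=\frac{2(1-\gamma)\log D}{D},\qquad\kappa_D=\eta^{-5}\sigma_D^2\log D .$$

W.h.p., for all such $D$ and all nonempty $U\subseteq V$,

$$\Delta(G[U])\le D\quad\Longrightarrow\quad\Psi_{\sigma_D,\kappa_D}(G[U])\ge(1-\eta)\sigma_D|U|. \tag{12}$$

Indeed, by Theorem 3 a given pair $(U,D)$ fails with probability at most $\exp(-|U|d^{2/3})$. Since $\log n\le\sqrt d$, the union bound $2d\sum_{u\ge1}(ne^{-d^{2/3}})^u$ tends to zero.

From now on $G$ is a fixed graph with $\Delta(G)\le d$ that satisfies (12).

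### 7.1 Covering every vertex

Property (12) concerns most vertices of $U$. We extend it to all of them by a shifting argument in the style of Baker [4].

**Lemma 14.** Let $D\in[d/L^2,2d]$ be an integer and suppose that $\Delta(G[U])\le D$. Then $G[U]$ has a $(\sigma_D,\kappa_D)$-spread random independent set $I$ with $\mathbb P(v\in I)\ge(1-2\gamma)\sigma_D$ for every $v\in U$.

*Proof.* The laws of spread independent sets form a compact convex set. By the minimax theorem, it suffices to find, for any positive weights $w$ on $U$, such a set with $\mathbb E\,w(I)\ge(1-2\gamma)\sigma_Dw(U)$.

Divide $U$ into layers $\{v:L^{2i}\le w_v<L^{2i+2}\}$, $i\in\mathbb Z$. Discard the layers in the residue class modulo $j$ of least total weight. This discards weight at most $\gamma w(U)$. The remaining layers form blocks of $j-1$ consecutive layers. Weights in one block differ by a factor of at most $L^{2j}$, and weights in different blocks differ by a factor of at least $L^2$.

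In each block $B$, independently choose a spread independent set $I_B$ given by (12). The deficits $\sigma_D-\mathbb P(v\in I_B)$ are nonnegative and sum to at most $\eta\sigma_D|B|$. Hence

$$\mathbb E\,w(I_B)\ge(1-\eta L^{2j})\sigma_Dw(B)=(1-1/L)\sigma_Dw(B).$$

The union of these sets is spread because $\sigma_D^2\le\kappa_D$. Delete the lighter end of every edge inside the union. Such an edge joins two blocks, so the expected weight deleted is at most

$$\sum_{v\in U}D\sigma_D^2\,\frac{w_v}{L^2}\le\frac3L\,\sigma_Dw(U).$$

The total relative loss is at most $\gamma+4/L\le2\gamma$. ∎

### 7.2 Removing colour classes

*Proof of Theorem 2.* Put $g=2(1-4\gamma)L$, $d_i=d-ig$ and $\lambda=d^{-1/4}$. We remove one independent set at a time. Let $U_i$ be the set remaining after $i$ removals, and let $\deg_i$ denote degree in $G[U_i]$. We maintain

$$\Phi_i:=\sum_{v\in U_i}\exp\big(\lambda(\deg_i(v)-d_i)\big)\le(i+1)n. \tag{13}$$

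This holds for $U_0=V$. For $i<d$, it implies $\Delta(G[U_i])\le d_i+2d^{3/4}$, since $\log n\le\sqrt d$.

Suppose that (13) holds and $d_i\ge d/L^2$. Apply Lemma 14 to $U_i$ with $D=\lceil d_i+2d^{3/4}\rceil=(1+o(1))d_i$. Let $I$ be the resulting set, and put $U_{i+1}=U_i\setminus I$.

A vertex with $\deg_i(v)<d_{i+1}$ contributes at most 1 to $\Phi_{i+1}$. For any other $v\in U_i$, the number $N_v$ of its neighbours in $I$ satisfies

$$\mathbb EN_v\ge(1-2\gamma)\sigma_Dd_{i+1}\ge g+1,\qquad \mathbb EN_v^2\le D\sigma_D+D^2\kappa_D\le1/\lambda .$$

The last bound holds because $D\sigma_D+D^2\kappa_D$ is at most a fixed power of $L$. Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we obtain

$$\mathbb E\,e^{\lambda(g-N_v)}\le\exp\Big(\lambda g-\lambda\,\mathbb EN_v+\tfrac12\lambda^2\,\mathbb EN_v^2\Big)\le1 .$$

Thus $\mathbb E\Phi_{i+1}\le\Phi_i+n$, and some choice of $I$ preserves (13).

After at most $d/g+1$ removals we have $d_i<d/L^2$. The remaining graph has maximum degree at most $2d/L^2$, and we colour it greedily with new colours. In total,

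$$\chi(G)\le\frac dg+\frac{2d}{L^2}+2\le(1+\epsilon)\frac d{2\log d}$$

for sufficiently small $\gamma$ and large $n$. ∎

## 8 Proofs of the Technical Lemmas

*Proof of Lemma 8.* By Lemmas 6 and 7, we may assume that $G$ is generated by a $\xi$-tree in which every graph has $\Delta\le d$. Put $K=\xi_*/\xi$.

We define $f(x,H)$ for all nodes $x$ and all graphs $H$ on $V$, working up from the leaves. At a leaf, let $f(x,H)=\Psi(H)$. At an internal node put

$$a=\min\{f(x0,H),f(x1,H)\},\qquad a'=\min\{a,\ f(x1,H+e_x)\},$$

$$f(x,H)=\log\big((1-Kp_x)e^{a}+Kp_xe^{a'}\big).$$

These operations are monotone and commute with adding a constant. By induction, every $f(x,\cdot)$ therefore satisfies (2). Since $a\le f(x1,H)$, the difference $s=a-a'$ lies in $[0,\kappa]$.

Consider a new process that walks down the tree and builds its own graph $H$, initially empty. At $(x,H)$, it tests $e_x$ with probability $Kp_x$ if $a'<a$, and makes no test otherwise. After a successful test it moves to $(x1,H+e_x)$. In every other case it keeps $H$ and moves to a child attaining $a$. In particular, it may follow the success branch without receiving the edge.

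We always have $H\subseteq G_x$. So the new process generates a $\xi_*$-sequential graph $G'$ with $\Delta(G')\le d$. Along this process $e^f$ is a martingale, and the hypothesis gives

$$f(\mathrm{root},\emptyset)=\log\mathbb E\,e^{\Psi(G')}\ge h .$$

Now follow the original process, so that $H=G_x$. Choose $\lambda>0$ with $e^{\lambda\kappa}=K/2$. At $x$, the conditional mean of the next value of $e^{-\lambda f}$ is at most

$$(1-p_x)e^{-\lambda a}+p_xe^{-\lambda a'}=e^{-\lambda a}\big(1+p_x(e^{\lambda s}-1)\big)\le\exp\big(-\lambda a+\lambda Kp_xs/2\big).$$

Here we used $e^{\lambda s}-1\le\lambda se^{\lambda\kappa}$. On the other hand, $s\le1$ implies

$$f(x,H)\le a-Kp_x(1-e^{-s})\le a-Kp_xs/2 .$$

So $e^{-\lambda f}$ is a supermartingale along the original process, and $\mathbb E\,e^{-\lambda\Psi(G)}\le e^{-\lambda h}$. Markov's inequality gives

$$\mathbb P\big(\Psi(G)\le h-y\big)\le e^{-\lambda y}=(2/K)^{y/\kappa}.\qquad∎$$

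*Proof of Lemma 9.* Part (a) is Jensen's inequality applied to $\mathbb E_\pi\log(e^f\nu/\pi)$.

For (b), reveal the membership of the vertices in $B$ one at a time. The increments of the Doob martingale of $\phi(B)$ have the form $(\mathbf 1_{v\in B}-q)a_v$, where $|a_v|\le1$ and $a_v$ is determined by the earlier vertices. Since $e^y\le1+y+y^2$ for $|y|\le1$, each increment has conditional exponential moment at most $1+\lambda^2q$. Multiplying over the $n$ vertices proves the claim. ∎
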